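# LIMITS ON ASP FITS AT IRREGULARLY SPACED FACTOR LEVELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ASP fit shrinks the data in a basis generated by annihilator matrices whose rows have equal length. We prove lower bounds, for local polynomial annihilators of bounded order, that hold however the polytone shrinkage vector and the annihilators are selected. Suppose that each of $d$ ordinal factors has $q$ independent uniform levels, that $p=q^d$, and that the orders range over $2,\dots,a$. On a Sobolev class of integer smoothness $s\le a$, the maximal oracle risk has exact order $\{(\log p)^{d/(2a+1)}/p\}^{2s/(2s+d)}$. When $d=1$, every smooth mean function that is not a polynomial of degree below $a$ has oracle risk of exact order $p^{-2a/(2a+1)}$. We also construct a one-way layout, with gaps $O(1/p)$ and a fixed infinitely differentiable mean function, on which every selection among these fits is inconsistent. Admitting first differences as well gives oracle risk of exact order $p^{-2/3}$ there. The cause is the normalization of rows near tied levels. Reweighting the rows restores the classical Sobolev rate in both settings.

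*Key words and phrases:* Ordinal factors, annihilator matrix, penalty basis, polytone shrinkage, oracle risk, divided differences, random spacings, saturation.

## 1. Introduction

The levels of an ordinal factor are often unequally spaced, as when they record ages or times of observation. For such factors, the ASP method of Beran (2005) uses a local polynomial annihilator. Each row of this matrix is the unit vector that is supported on $r+1$ consecutive levels and is orthogonal to polynomials of degree below $r$. The eigenvectors of the resulting penalty form the basis in which the data are shrunk. Theorem 3.1 of that paper shows that minimizing estimated risk asymptotically achieves the risk of the best candidate estimator.

Sharper oracle inequalities and better selection rules can help only as far as the candidates allow. This paper finds how far that is at random levels and at certain designed levels, when the annihilator orders are bounded. The principal findings are:

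(a) At $q$ independent uniform levels and for $r\ge2$, the $j$-th penalty eigenvalue grows like $(j/q)^{2r+1}$, apart from an explicit logarithm and the extreme ranges of $j$. The exponent at equally spaced levels is $2r$.

(b) For orders $2,\dots,a$ at those levels, the maximal oracle risk over a Sobolev class exceeds the classical rate by a power of $\log p$, which we identify exactly.

(c) In the corresponding one-way layout, smoothness beyond order $a$ never improves the rate for a nonpolynomial mean. For some means this costs a power of $p$ relative to equal spacing.

(d) At suitably clustered levels with gaps $O(1/p)$, selection among finitely many local, unit-row annihilators of linear trend is inconsistent for one fixed smooth mean.

The lower bounds apply even to a statistician who sees the true means and picks the candidate of smallest realized loss.

Beran and Dümbgen (1998) and Beran (2002, 2004) studied adaptive shrinkage and its asymptotic minimaxity over sets described by coordinates in the chosen basis. Those results leave open whether smooth means have rapidly decaying coordinates. For spline smoothing, that question is treated through the basis of Demmler and Reinsch (1975), as in Speckman (1985). Tibshirani (2022, Section 12) proposed a weighted divided difference penalty and proved its rate optimality for $r=2$ in one variable. We use his weights for comparison, together with the falling factorial functions studied by Wang *et al.* (2014). For $r=2$, the unit rows considered here give the pseudo-residuals of Gasser *et al.* (1986).

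Our starting observation is that unit rows at random levels amount to weights with a tail of index $1/2$. The closest probabilistic work is Faggionato (2012), who counted eigenvalues of second order operators in heavy-tailed media by Dirichlet–Neumann bracketing. We adapt bracketing to higher orders and dependent weights. The idea that rare regions of a random medium govern extreme spectral behavior goes back to Lifshitz (1964). Here such a region determines the maximal risk.

Section 2 develops deterministic bounds. Section 3 treats random levels, and Section 4 gives the example.

## 2. Model, candidate estimators, and representations

Throughout, $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive constants, not depending on $q$, that may change between occurrences. The symbol $\asymp$ denotes two-sided bounds with such constants.

### 2.1 *Model and candidate estimators*

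Each of $d$ ordinal factors has $q$ distinct levels in $[0,1]$. At each of the $p=q^d$ combinations of levels we observe the value of a function $\mu$ plus an independent $N(0,\sigma^2)$ error. Thus $y\sim N(m,\sigma^2I_p)$, where $m$ lists the values of $\mu$. A fixed number of replications would only rescale $\sigma^2$.

For a factor with annihilator $A$, let $\lambda_1\le\dots\le\lambda_q$ be the eigenvalues of $A'A$. Fix an orthonormal eigenbasis in that order, beginning with the constant vector. Nothing below depends on how ties are resolved. Let $\Pi_j$ project onto the first $j$ eigenvectors, and put $T_j=I-\Pi_j$.

An annihilator string, also written $A$, has one annihilator for each factor. Let $U$ be the Kronecker product of their eigenvector matrices. The candidate estimators are
$$\hat m(f,A)=U\operatorname{diag}\{f\}U'y,\qquad f\in\mathcal F_P,\quad A\in\mathcal A,$$
where $\mathcal A$ is a finite class of strings. The polytone class $\mathcal F_P$ consists of the arrays $f\in[0,1]^p$ with $f_{(1,\dots,1)}=1$ that are nonincreasing in each subscript within every set $\{i:i_k\ge2\text{ exactly when }k\in S\}$, $S\subset\{1,\dots,d\}$. It contains the penalized least squares and polytone score classes of Beran (2005).

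With expectation taken over the errors only, define
$$L^*(\mu)=\mathrm E\min_{f,A}p^{-1}|\hat m(f,A)-m|^2,\qquad R^*(\mu)=\min_{f,A}\mathrm E\,p^{-1}|\hat m(f,A)-m|^2. \tag{2.1}$$
The oracle risk $R^*$ is at least $L^*$. So is the risk of every data-based choice of $(f,A)$, including ASP with any variance estimator.

For an integer $s\ge1$, the Sobolev class $\mathcal M_s$ consists of the functions $\mu$ that satisfy $p^{-1}|m|^2\le1$ and the following condition for each $k$. With the other factors fixed at any of their levels, $\partial_k^{s-1}\mu$ is absolutely continuous in argument $k$, and the average over those levels of $\int_0^1(\partial_k^s\mu)^2\,dt_k$ is at most 1. This class is convex and symmetric.

### 2.2 *Bounds on risk and loss*

Let $T_j^{(k)}$ denote $T_j$ acting on factor $k$, and put $N_A(\mu)=|T_j^{(1)}\cdots T_j^{(d)}m|$.

LEMMA 2.1. *Let $1\le j<q$.*

a) *For every $A\in\mathcal A$, $\;pR^*(\mu)\le\sigma^2j^d+\sum_k|T_j^{(k)}m|^2$.*

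b) *Let $B=\min\{\sigma^2j^d,\min_{A}N_A^2(\mu)\}$. If $B\ge176\sigma^2\#(\mathcal A)$, then $pL^*(\mu)\ge B/128$.*

PROOF. For part a, let $f$ be the indicator of $\{1,\dots,j\}^d$.

For part b, fix $A$. Put $z=U'y$, $\xi=U'm$ and $\epsilon_i=\operatorname{sgn}(\xi_i)(z_i-\xi_i)$, with $\operatorname{sgn}(0)=1$. The $\epsilon_i$ are independent $N(0,\sigma^2)$. Define
$$X=\sum_{i\in\{j+1,\dots,q\}^d}\xi_i^2\,1\{\epsilon_i\le|\xi_i|/2\},\qquad Y=\sum_{i\in\{2,\dots,j+1\}^d}\epsilon_i^2\,1\{\epsilon_i\le0\}.$$
If $f_{(j+1,\dots,j+1)}\le1/2$, then $f_i\le1/2$ throughout the first sum, and each index counted there has $|f_iz_i-\xi_i|\ge|\xi_i|/4$. Otherwise $f_i>1/2$ throughout the second sum, and each index counted there has $|f_iz_i-\xi_i|\ge|\epsilon_i|/2$. Hence
$$\min_f|\hat m(f,A)-m|^2\ge\min\{X/16,Y/4\}.$$
We have $\mathrm EX\ge N_A^2/2$ and $\operatorname{Var}X\le\sum\xi_i^4P(\epsilon_i>|\xi_i|/2)\le4\sigma^2N_A^2$. Also $\mathrm EY=\sigma^2j^d/2$ and $\operatorname{Var}Y\le3\sigma^4j^d/2$. By Chebyshev's inequality, the displayed minimum is below $B/64$ with probability at most $88\sigma^2/B$. A union bound over $\mathcal A$ completes the proof. ∎

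### 2.3 *Divided difference representation*

Consider one factor with levels $t_1<\dots<t_q$. Put $t_0=0$, $t_{q+1}=1$ and $x_i=qt_i$. Call the levels *regular* if
$$|i-i'|/2\le|x_i-x_{i'}|\le2|i-i'|\qquad\text{whenever }|i-i'|\ge(\log q)^2. \tag{2.2}$$
For $g\in R^q$ and $1\le v\le q-r$, let
$$u_v(g)=(x_{v+r}-x_v)\,g[x_v,\dots,x_{v+r}],$$
where brackets denote a divided difference.

Write $A_r$ for the local polynomial annihilator of order $r$, which is $C(r,q)$ in Beran (2005). Up to sign, its $v$-th row is the normalized coefficient vector of this divided difference. Therefore $A=A_r$ satisfies
$$|Ag|^2=\sum_vu_v^2(g)/\kappa_v \tag{2.3}$$
with
$$\kappa_v=(x_{v+r}-x_v)^2\sum_{i=v}^{v+r}\ \prod_{v\le i'\le v+r,\ i'\ne i}(x_i-x_{i'})^{-2}. \tag{2.4}$$
We call $\kappa_v$ the *compliance* of row $v$. The *reweighted annihilator* $\tilde A_r$ has the same rows, rescaled so that (2.3) holds with $\kappa_v=x_{v+r}-x_v$. At equally spaced levels, $A_r$ and $\tilde A_r$ give proportional penalties.

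*Example.* (Second order.) For $r=2$, $u_v$ is the change of slope at $x_{v+1}$. If the adjacent gaps are $\delta_1,\delta_2$, then (2.4) equals $\delta_1^{-2}+(\delta_1^{-1}+\delta_2^{-1})^2+\delta_2^{-2}$. A fit can thus bend almost freely at a near tie.

Define the falling factorial vectors by
$$\phi_{v,i}=1\{i\ge v+r\}\prod_{l=1}^{r-1}(x_i-x_{v+l}).$$
The vector $\phi_v$ vanishes for $i\le v+r-1$ and agrees with a polynomial of degree $r-1$ for $i\ge v+1$. These two facts, with direct evaluation when $v'=v$, give
$$u_{v'}(\phi_v)=1\{v'=v\}. \tag{2.5}$$

### 2.4 *Stiff blocks and soft blocks*

In this subsection $r\ge2$, the levels are regular, $q$ is large, and $(\log q)^3\le n\le q$. The matrix $A$ satisfies (2.3) with arbitrary positive compliances. Constants depend only on $r$.

A *block* $I$ is a set of consecutive indices. Put
$$V(I)=\{v:\{v,\dots,v+r\}\subset I\},\qquad W(I)=\sum_{v\in V(I)}\kappa_v.$$
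The *standard $n$-blocks* are the $\lfloor q/n\rfloor$ blocks $\{1,\dots,n\},\{n+1,\dots,2n\},\dots$. The first lemma concerns blocks that are stiff, in the sense that $W(I)$ is small.

LEMMA 2.2. *Consider $M$ disjoint blocks, each with at most $n$ indices and with $W(I)\le w$. Suppose that $\psi$ vanishes outside these blocks and is orthogonal, on each of them, to polynomials of degree below $r$. Then, for every $g$,*
$$|\psi'g|\le C(n^{2r-1}w)^{1/2}|\psi|\,|Ag|. \tag{2.6}$$
*If the blocks partition $\{1,\dots,q\}$ and $rM<q$, then $\lambda_{rM+1}\ge c/(n^{2r-1}w)$.*

PROOF. On a block with at most $r$ indices, $\psi=0$. On any other block $I$, let $P$ be the polynomial of degree below $r$ that interpolates $g$ at the first $r$ levels. A vector on $I$ is determined by those $r$ values and by $\{u_v:v\in V(I)\}$. Thus (2.5) gives $g-P=\sum_{v\in V(I)}u_v(g)\phi_v$ on $I$. There $|\phi_{v,i}|\le(2n)^{r-1}$, so
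$$\sum_{i\in I}\{g_i-P(x_i)\}^2\le Cn^{2r-1}W(I)\sum_{v\in V(I)}u_v^2(g)/\kappa_v.$$
Summing over blocks and applying the Cauchy–Schwarz inequality proves (2.6). For a partition, the admissible $\psi$ form a subspace of codimension at most $rM$. Take $g=\psi$ and use the Courant–Fischer theorem. ∎

In a block $I$ of $n$ indices, mark $r$ sub-blocks $I^1,\dots,I^r$. Sub-block $I^k$ begins at position $\lfloor kn/(r+1)\rfloor$ and has $\lfloor\delta n\rfloor$ indices. The constant $\delta=\delta(r)<1/(2r+2)$ is fixed in the next proof. Call $I$ *$w$-soft* if $W(I^k)\ge w$ for every $k$.

LEMMA 2.3. *Let $I_1,\dots,I_M$ be disjoint $w$-soft blocks of $n$ indices, with first indices $i_1<\dots<i_M$. Put $i_0=0$, $i_{M+1}=q+1$, and*
$$n_l=i_{l+1}-i_l+n,\qquad J_l=[t_{i_l},\,t_{\min(i_{l+1}+n,\,q+1)}].$$

a) *If $M\ge3$, then $\lambda_{\lfloor M/3\rfloor}\le C/(n^{2r-1}w)$.*

b) *Let $1\le s\le r$, let $\mu^{(s-1)}$ be absolutely continuous, and let $m_i=\mu(t_i)$. Some $g\in R^q$ satisfies*
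$$|m-g|^2+n^{2r-1}w|Ag|^2\le Cq\sum_{l=0}^M(n_l/q)^{2s}\int_{J_l}(\mu^{(s)})^2. \tag{2.7}$$
*If the $I_l$ are all the standard $n$-blocks, the right side is at most $Cq(n/q)^{2s}\int_0^1(\mu^{(s)})^2$.*

PROOF. We first show that a soft block $I$ permits an inexpensive passage from zero to any polynomial $P$ of degree below $r$. Put
$$g^k=W(I^k)^{-1}\sum_{v\in V(I^k)}\kappa_v\phi_v.$$
By (2.3) and (2.5), $|Ag^k|^2=1/W(I^k)\le1/w$. This vector vanishes to the left of $I$ and is bounded by $(2n)^{r-1}$ on $I$. To the right of $I$ it equals a polynomial $Q_k$. That polynomial is a convex combination of monic polynomials of degree $r-1$ whose roots are levels in $I^k$.

Use the variable $\tau=(x-x_{\min I})/n$. By (2.2), the coefficients of $n^{1-r}Q_k$ are within $C\delta$ of those of $(\tau-\tau_k)^{r-1}$, where the points $\tau_k\in[0,2]$ are separated by at least $1/(3r+3)$. By the Vandermonde determinant, these $r$ powers form a basis whose coefficient matrix has uniformly bounded inverse. Fix $\delta$ so small that the same is true of the $n^{1-r}Q_k$.

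Let $\|P\|_I$ be the maximum of $|P|$ on the interval spanned by $I$. Then $P=\sum\beta_kQ_k$ with $|\beta_k|\le Cn^{1-r}\|P\|_I$. The vector $G_I[P]=\sum\beta_kg^k$ equals $0$ to the left of $I$ and $P$ to the right. It has $u_v=0$ for $v\notin V(I)$, and
$$\max_{i\in I}|G_I[P]_i|\le C\|P\|_I,\qquad|AG_I[P]|^2\le Cn^{2-2r}w^{-1}\|P\|_I^2. \tag{2.8}$$

*Part a.* The vectors $G_{I_{3l-2}}[1]-G_{I_{3l}}[1]$, $l\le M/3$, have disjoint supports, as do their sequences $\{u_v\}$. Each equals 1 on $I_{3l-1}$ and so has squared norm at least $n$. Apply (2.8) and the Courant–Fischer theorem to their span.

*Part b.* Let $P_l$ be the Taylor polynomial of $\mu$ of degree $s-1$ at $t_{i_l}$. Its maximal error $e_l$ on $J_l$ satisfies
$$e_l^2\le(2n_l/q)^{2s-1}\int_{J_l}(\mu^{(s)})^2.$$
Take $g=P_0+\sum_{l=1}^MG_{I_l}[P_l-P_{l-1}]$. Between $I_l$ and $I_{l+1}$ it equals $P_l$, and likewise at the two ends. Since $\|P_l-P_{l-1}\|_{I_l}\le e_{l-1}+e_l$, (2.8) bounds the left side of (2.7) by $C\sum n_le_l^2$. This proves (2.7). For the last assertion, $n_l\le3n$ and the intervals $J_l$ have bounded overlap. ∎

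We will combine (2.7) with the elementary inequality
$$|T_jm|^2\le2|m-g|^2+2|Ag|^2/\lambda_j. \tag{2.9}$$

## 3. ASP estimators at random levels

### 3.1 *Asymptotic risks*

THEOREM 3.1. *Fix $\sigma^2>0$ and integers $d\ge1$, $a\ge2$. Let the levels of each factor be the order statistics of $q$ independent uniform variables on $[0,1]$. Let $\mathcal A=\{A_2,\dots,A_a\}^d$. Each statement below holds with probability tending to one as $q\to\infty$.*

a) *Let $2\le r\le a$, and let $j\to\infty$ with $j\le q/(\log q)^4$. The $j$-th eigenvalue of $A_r'A_r$ satisfies*
$$\lambda_j\asymp(j/q)^{2r+1}\{\log(q/j)\}^{4-2r}. \tag{3.1}$$

b) *For each integer $1\le s\le a$,*
$$\sup_{\mu\in\mathcal M_s}L^*(\mu)\asymp\sup_{\mu\in\mathcal M_s}R^*(\mu)\asymp\left\{\frac{(\log p)^{d/(2a+1)}}{p}\right\}^{2s/(2s+d)}. \tag{3.2}$$
*If $d=1$ and $s\ge2$, this remains true when $A_1$ is added to $\mathcal A$.*

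c) *Let $d=1$, and fix $\mu\in C^a[0,1]$ that is not a polynomial of degree below $a$. With constants depending on $\mu$,*
$$L^*(\mu)\asymp R^*(\mu)\asymp p^{-2a/(2a+1)}. \tag{3.3}$$

The next proposition supplies the standards of comparison.

PROPOSITION 3.1. *Fix $a\ge2$.*

a) *Suppose that the levels of every factor are regular and that $\mathcal A=\{\tilde A_a\}^d$. For $1\le s\le a$ and large $q$,*
$$\sup_{\mu\in\mathcal M_s}R^*(\mu)\le Cp^{-2s/(2s+d)}.$$

b) *Let $d=1$, $t_i=i/q$ and $\mathcal A=\{A_a\}$. If $\mu$ is infinitely differentiable with compact support in $(0,1)$, then $R^*(\mu)=O(p^{-1+\varepsilon})$ for every $\varepsilon>0$.*

The rate in part a of the proposition is the classical one (Stone (1982)). Uniform levels are regular with probability tending to one, so the logarithm in (3.2) is due to the row normalization alone. For $d=1$ and $s=a=2$, the order in (3.2) is $p^{-4/5}(\log p)^{4/25}$. The upper bounds over $\mathcal M_s$ are attained by projections that do not depend on $\mu$.

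The least favorable function in (3.2) depends on the levels. In (3.3) the function is fixed in advance. With $a=2$, a smooth bump has oracle risk nearly $p^{-1}$ at equally spaced levels and of order $p^{-4/5}$ at uniform levels.

### 3.2 *Distribution of the compliances*

Fix $r\ge2$ and use the compliances (2.4). For large real $n$, put
$$w_n=n^2(\log n)^{2r-4},\qquad\Lambda(n)=1/(n^{2r-1}w_n).$$
Thus (3.1) asserts that $\lambda_j\asymp\Lambda(q/j)$. The next lemma shows that $w_n$ is the typical total compliance of $n$ consecutive rows, and that the stiffest block falls short of it by a factor $\log q$.

LEMMA 3.1. *Let the levels be uniform and let $(\log q)^3\le n=o(q)$. With probability tending to one, the levels are regular and the following hold. Constants depend only on $r$ and, in part d, on $\alpha$.*

a) *The indices can be partitioned into at most $Cq/n$ blocks, each with at most $n$ indices and with $W(I)\le Cw_n$.*

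b) *There are $M\ge cq/n$ standard $n$-blocks that are $cw_n$-soft and for which the numbers $n_l$ of Lemma 2.3 satisfy $\sum_ln_l^{2r+1}\le Cqn^{2r}$.*

c) *In a prescribed family of standard $n$-blocks whose size tends to infinity, a fraction at least $c$ have $W(I)\le Cw_n$.*

d) *Suppose that $q^\alpha\le n\le q^{1-\alpha}$ for a fixed $\alpha>0$. Then some standard $n$-block has $W(I)\le Cw_n/\log q$, and every standard $n$-block is $(cw_n/\log q)$-soft.*

PROOF. Write $t_i=S_i/S_{q+1}$, where $S_i=E_1+\dots+E_i$ and the gaps $E_i$ are independent standard exponential variables. Regularity follows from $P(|S_k-k|>k/4)\le2e^{-ck}$, a union bound, and $S_{q+1}/q\to1$.

For $v\le i\le v+r$, consider the $r$ distances from $S_i$ to the other points among $S_v,\dots,S_{v+r}$. Let $D_{v,i}$ be the product of the $r-1$ smallest, and put $K_v=\sum_iD_{v,i}^{-2}$. The omitted distance lies between $(S_{v+r}-S_v)/2$ and $S_{v+r}-S_v$. Hence $\kappa_v\asymp K_v$ for all $v$ on the event $q/2\le S_{q+1}\le2q$. It therefore suffices to argue with the $K_v$. They are identically distributed, and $K_v$ is a nonincreasing function of $E_{v+1},\dots,E_{v+r}$.

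Let $H$ be the distribution function of a product of $r-1$ independent uniform variables:
$$H(\varepsilon)=\varepsilon\sum_{k=0}^{r-2}\log^k(1/\varepsilon)/k!,\qquad 0<\varepsilon\le1.$$
Each $D_{v,i}$ is at least a product of $r-1$ distinct gaps, and exponential variables stochastically dominate uniform ones. A union bound gives $P(D_{v,i}\le\varepsilon)\le rH(\varepsilon)$.

Conversely, $D_{v,v}$ is distributed as $S_1\cdots S_{r-1}$. The joint density of these factors is at least $e^{-1}$ on the ordered simplex in the unit cube. So $P(D_{v,v}\le\varepsilon)\ge e^{-1}H(\varepsilon)/(r-1)!$.

It follows that $P(K_1>w)\asymp w^{-1/2}(\log w)^{r-2}$ for large $w$. Integrating this tail and using $1-e^{-x}\asymp\min(x,1)$, we obtain, for large real $n$,
$$P(K_1>w_n)\asymp\mathrm E\min(K_1/w_n,1)\asymp-\log\mathrm Ee^{-K_1/w_n}\asymp1/n. \tag{3.4}$$
Put $Z(I)=\sum_{v\in V(I)}K_v$. The families $\{K_v:v\in V(I)\}$ are independent for disjoint blocks. By taking every $r$-th row, each marked sub-block supplies at least $\delta n/(2r)$ independent $K_v$.

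*Part a.* Scan from left to right. Extend the current block for as long as it has at most $n$ indices and $Z(I)\le w_n$. If the second constraint ends a block $I$, then $\sum_{v\in I}\min(K_v/w_n,1)\ge1$. The number of blocks is therefore at most
$$q/n+1+\sum_v\min(K_v/w_n,1).$$
By (3.4) and finite-range dependence, the last sum has mean and variance $O(q/n)$. Apply Chebyshev's inequality.

*Part b.* Call a standard block good if each marked sub-block contains a row with $K_v>w_n$. By (3.4), blocks are independently good with a common probability at least $c_0>0$. This gives the bound on $M$. If the $l$-th run of bad blocks has length $B_l\ge0$, then $n_l\le(B_l+3)n$. There are at most $q/n+1$ runs, and they can be coupled below independent geometric variables with parameter $c_0$. The law of large numbers gives the bound on $\sum n_l^{2r+1}$.

*Part c.* Bounded nonnegative nondecreasing functions $F_v$ of independent variables satisfy $\mathrm E\prod F_v\ge\prod\mathrm EF_v$ (Esary *et al.* (1967)). Hence, for a standard block $I$ and all $w,x>0$,
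$$P\{Z(I)\le xw\}\ge\mathrm Ee^{-Z(I)/w}-e^{-x}\ge(\mathrm Ee^{-K_1/w})^n-e^{-x}. \tag{3.5}$$
Take $w=w_n$ and let $x$ be a large constant. By (3.4), the right side is bounded away from zero. Independence of the blocks proves part c.

*Part d.* For fixed $\beta>0$, take $w=w_{\beta n/\log q}$, so that $w\log q\sim\beta^2w_n/\log q$. For large $\beta$, (3.4) and (3.5) give
$$P\{Z(I)\le w\log q\}\ge q^{-C/\beta}-q^{-1}\ge q^{-\alpha/2}/2.$$
There are at least $\lfloor q^\alpha\rfloor$ independent blocks, which proves the first claim. For small $\beta$, Markov's inequality gives, for each marked sub-block,
$$P\{Z(I^k)\le w\log q\}\le q\,(\mathrm Ee^{-K_1/w})^{\delta n/(2r)}\le q^{1-c/\beta}\le q^{-2}.$$
A union bound proves the second claim. ∎

### 3.3 *Proofs of the risk bounds*

PROOF OF THEOREM 3.1. Lemma 3.1 is invoked only finitely many times, so we may assume that all the required events occur.

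*Part a.* Lemmas 3.1a and 2.2 give $\lambda_j\ge c\Lambda(n)$ whenever $j\ge Cq/n$. Lemmas 3.1b and 2.3a give $\lambda_j\le C\Lambda(n)$ whenever $j\le cq/n$. In each case, take $n$ to be a suitable constant multiple of $q/j$.

*Part b.* Put
$$j=\left\lfloor\{p(\log q)^{2s/(2a+1)}\}^{1/(2s+d)}\right\rfloor,\qquad\theta_r=(\log q)^{1/(2r+1)}/j.$$
Then $p\theta_a^{2s}\asymp j^d$, and $j^d/p$ has the order stated in (3.2). For fixed $\gamma\in(0,1]$, the length $n=\lfloor\gamma q\theta_r\rfloor$ meets the condition of Lemma 3.1d, with $\alpha$ depending only on $s$ and $d$. By part a,
$$\lambda_j\,n^{2r-1}w_n/\log q\asymp\gamma^{2r+1}, \tag{3.6}$$
where the constants do not depend on $\gamma$.

For the upper bound, take $r=a$ and $\gamma=1$. Lemmas 3.1d and 2.3b, with (2.9) and (3.6), show that simultaneously for all functions of one variable,
$$|T_jm|^2\le Cq\,\theta_a^{2s}\int_0^1(\mu^{(s)})^2.$$
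Apply this along every line of the layout. Lemma 2.1a yields $pR^*(\mu)\le Cj^d$ on $\mathcal M_s$.

For the lower bound, first consider one factor and one order $2\le r\le a$. Let $I$ be the stiff block from Lemma 3.1d. Divide the interval that it spans into $r+1$ equal parts. In each part, place a rescaled copy of a fixed smooth bump that equals 1 on the middle half and vanishes near the ends. Some nonzero combination $\psi$ of these bumps is orthogonal, at the levels in $I$, to all polynomials of degree below $r$.

By regularity, each middle half contains at least $cn$ levels. If we normalize the vector of values so that $|\psi|^2=q$, then all squared coefficients are at most $Cq/n$. Consequently
$$\int_0^1(\psi^{(s)})^2\le C(q/n)^{2s}. \tag{3.7}$$
Apply (2.6) with $g=\Pi_j\psi$. Since $|A_rg|\le\lambda_j^{1/2}|g|$, (3.6) gives $|\Pi_j\psi|\le C\gamma^{r+1/2}|\psi|$. Fix $\gamma$ so small that $|T_j\psi|^2\ge q/2$.

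For a string $A$, construct such a function $\psi_k$ for each factor, and set
$$\mu_A(t_1,\dots,t_d)=c\,\theta_a^s\prod_k\psi_k(t_k).$$
Because $\theta_r\ge\theta_a$, (3.7) shows that $\mu_A\in\mathcal M_s$ when $c$ is small. Moreover, $N_A^2(\mu_A)\ge cp\theta_a^{2s}\ge cj^d$.

We need one function that is unfavorable for all strings. Let $G=\#(\mathcal A)$ and $\beta=\min_AN_A(\mu_A)$. Put $\mu=G^{-1}\sum_A\zeta_A\mu_A$, with the $\zeta_A$ independent and uniform on $[-1,1]$. This function lies in $\mathcal M_s$. Fix all coefficients except $\zeta_A$. By the triangle inequality, the values of $\zeta_A$ for which $N_A(\mu)<\beta/(2G^2)$ form a set of diameter at most $1/G$, and hence of probability at most $1/(2G)$. Some choice of coefficients therefore gives $N_A(\mu)\ge\beta/(2G^2)$ for every $A$. Lemma 2.1b proves (3.2).

Now let $d=1$ and $s\ge2$. To admit $A_1$, it suffices to supply its function $\mu_{A_1}$. Take $\mu_{A_1}(t)=t$. The eigenvectors of $A_1'A_1$ are the constant vector and
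$$\{(2/q)^{1/2}\cos(\pi l(i-1/2)/q):1\le i\le q\},\qquad1\le l<q,$$
the latter with eigenvalues $2\sin^2(\pi l/(2q))$. For $g_i=i/q$, we have $A_1'A_1g=(2q)^{-1}(-1,0,\dots,0,1)'$. Hence the coefficient of $g$ at each odd $l\le q/2$ is at least $cq^{1/2}l^{-2}$ in absolute value. It follows that $|T_jg|^2\ge cqj^{-3}$, which tends to infinity. Since $\mathrm E\sum_i(t_i-i/q)^2=O(1)$, with probability tending to one
$$N_{A_1}^2(\mu_{A_1})\ge cqj^{-3}\ge cq\theta_a^{2s},$$
as required.

*Part c.* Put $j=\lfloor q^{1/(2a+1)}\rfloor$ and $n=\lfloor q/j\rfloor$. By Lemma 2.1, it is enough to prove that, for each $2\le r\le a$,
$$|T_jm|\asymp q^{1/2}j^{-r}. \tag{3.8}$$
The derivative $\mu^{(r)}$ is bounded. Lemma 2.3b with $s=r$, applied to the blocks of Lemma 3.1b, therefore gives a vector $g$ with
$$|m-g|^2+|A_rg|^2/\Lambda(n)\le Cqj^{-2r}.$$
Together with (2.9) and part a, this proves the upper bound in (3.8). It also gives
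$$|A_r\Pi_jm|\le|A_rg|+\lambda_j^{1/2}|m-g|\le C\Lambda(n)^{1/2}q^{1/2}j^{-r}. \tag{3.9}$$

Choose an interval on which $|\mu^{(r)}|$ is bounded away from zero. Put $\bar n=\lfloor\gamma n\rfloor$ for a fixed $\gamma\in(0,1)$. The remaining constants do not depend on $\gamma$. Consider the standard $\bar n$-blocks whose indices, divided by $q$, lie in the middle half of that interval. Since $\max_i|t_i-i/q|\to0$ in probability, we may assume that their levels lie in the interval. By Lemma 3.1c, at least $cq/\bar n$ of them have $W(I)\le Cw_{\bar n}$. On each of these blocks, let $\psi$ be the least squares residual of $m$ from polynomials of degree below $r$. Elsewhere put $\psi=0$.

Each selected block contains $k=\lfloor\bar n/(r+1)\rfloor$ disjoint progressions $i,i+k,\dots,i+rk$. On any of them, the $r$-th divided difference of $\psi$ in the variable $x$ equals that of $m$. By the mean value theorem, its absolute value is at least $cq^{-r}$. By (2.2), its coefficients are at most $(2/k)^r$ in absolute value. Each progression thus contributes at least $c(k/q)^{2r}$ to $|\psi|^2$, and so
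$$|\psi|\ge c\gamma^rq^{1/2}j^{-r}.$$
On the other hand, $|\psi|^2=\psi'm=\psi'T_jm+\psi'\Pi_jm$. From (2.6) and (3.9),
$$|\psi|\le|T_jm|+C\{\Lambda(n)/\Lambda(\bar n)\}^{1/2}q^{1/2}j^{-r}\le|T_jm|+C\gamma^{r+1/2}q^{1/2}j^{-r}.$$
For small $\gamma$, the last two displays prove the lower bound in (3.8). ∎

PROOF OF PROPOSITION 3.1. For $\tilde A_a$, a block of at most $n$ indices has $W(I)\le2an$, and every standard $n$-block is $cn$-soft. Take $n$ to be a large constant multiple of $q/j$, where $j\to\infty$ and $j\le q/(\log q)^4$. Lemma 2.2 gives $\lambda_j\ge c(j/q)^{2a}$. Lemma 2.3b and (2.9) then give
$$|T_jm|^2\le Cqj^{-2s}\int_0^1(\mu^{(s)})^2.$$
Part a follows from Lemma 2.1a with $j=\lfloor p^{1/(2s+d)}\rfloor$.

In part b, the same eigenvalue bound holds for $A_a$. For fixed $k$ and large $q$, the entries of $(A_a'A_a)^km$ are constant multiples of differences of $\mu$ of order $2ak$, because $\mu$ vanishes near the endpoints. Hence
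$$|T_jm|\le\lambda_j^{-k}|(A_a'A_a)^km|\le Cq^{1/2}j^{-2ak}.$$
For $\varepsilon<1$, take $j=\lfloor q^\varepsilon\rfloor$ and $k$ large in Lemma 2.1a. ∎

## 4. An example with designed levels

Random near ties are spread evenly over the range of the factor. The damage is greater when they are concentrated in one part of it, and it then extends beyond local polynomial annihilators.

A *local rule of width $b'\ge2$* assigns to each increasing $(b'+1)$-tuple of levels a unit vector that annihilates constant and linear functions on that tuple. We require only that all equally spaced tuples receive the same vector, up to sign. Applying the rule to every set of $b'+1$ consecutive levels gives an annihilator. For $r\ge2$, $A_r$ comes from a local rule of width $r$.

THEOREM 4.1. *Let $d=1$ and fix an integer $b\ge2$. There are a function $\mu\in C^\infty[0,1]$ and, for every large $p$, regular levels with all gaps at most $b/p$, having the following properties. Let $\mathcal A$ come from any fixed, finite, nonempty collection of local rules of width at most $b$.*

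a) *$\liminf_{p\to\infty}L^*(\mu)>0$.*

b) *If $A_1$ is added to $\mathcal A$, then $L^*(\mu)\asymp R^*(\mu)\asymp p^{-2/3}$.*

Part b covers the class $\{A_1,\dots,A_b\}$ proposed in Beran (2005). For the same function and levels, Proposition 3.1a shows that $\tilde A_b$ gives oracle risk $O(p^{-2b/(2b+1)})$.

PROOF OF THEOREM 4.1. Here $q=p$. Put
$$\eta=q^{-b-1},\quad M=\lfloor q/(4b)\rfloor,\quad n=\lfloor q^{2/3}\rfloor,\quad i_*=\lceil q/4\rceil,\quad N=2n\lfloor q/(8n)\rfloor.$$
Let $s_i=\sin\{\pi(i-i_*)/n\}$ for $i_*\le i<i_*+N$, and let $s_i=0$ otherwise. Start from $x_i=i$ and make two changes:

- For $1\le l\le M$ and $0\le k<b$, set $x_{lb-k}=lb-k\eta$. This creates $M$ tight clusters.
- For $i_*\le i<i_*+N$, set $x_{i+1}-x_i=1+s_i/4$. These gaps run through whole periods, so $x_{i_*+N}=i_*+N$.

The levels $t_i=x_i/q$ are regular and have gaps at most $b/q$. They equal $i/q$ for $i\ge q/2+1$. Fix a nonzero $C^\infty$ function $\omega$ supported in $[0.6,0.9]$, and define
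$$\mu(t)=t+\omega^{(b)}(t).$$

*Part a.* Fix $A\in\mathcal A$. We show that the clusters produce a positive fraction of nearly unpenalized basis vectors, and that these vectors miss the bump in $\mu$.

Let $g^l_i=(x_i-lb)_+$ for $2\le l\le M-1$. A window of at most $b+1$ consecutive indices lies either in $\{i\le lb\}$ or in $\{i>(l-1)b\}$. On the first set, $g^l$ vanishes. On the second, it differs from a linear function only within cluster $l$, and there by at most $b\eta$. The rows have unit length, so $|Ag^l|\le C\eta$.

If $g=\sum\beta_lg^l$, then $b\beta_l=g_{(l+1)b}-2g_{lb}+g_{(l-1)b}$. Thus $|\beta|\le C|g|$ and $|Ag|\le C\eta q^{1/2}|g|$ on a space of dimension $j=M-2$. Therefore
$$\lambda_j^{1/2}\le Cq^{-b-1/2}. \tag{4.1}$$

Let $(c_0,\dots,c_{b'})$ be the vector that the rule assigns to equally spaced tuples. Changing signs of rows does not alter $A'A$, so we may use this vector in all equally spaced windows. Let $\nu$ be the least nonnegative integer with $\sum c_kk^\nu\ne0$. The Vandermonde determinant gives $\nu\le b'\le b$. Put $h_v=\omega^{(b-\nu)}(v/q)$ and $\psi_i=\omega^{(b)}(t_i)$. Taylor's formula gives, uniformly in $i$,
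$$(A'h)_i=\sum_kc_k\,\omega^{(b-\nu)}((i-k)/q)=c_*q^{-\nu}\psi_i+O(q^{-\nu-1}),$$
where $c_*\ne0$. By (4.1),
$$|\Pi_j\psi|\le Cq^\nu\lambda_j^{1/2}|h|+Cq^{-1/2}\le C.$$
Since $b\ge2$, we have $\int t\,\omega^{(b)}(t)\,dt=0$. Hence $q^{-1}\psi'm\to\int(\omega^{(b)})^2>0$. Both $|\psi|$ and $|m|$ are $O(q^{1/2})$. It follows that
$$\psi'T_jm=\psi'm-(\Pi_j\psi)'m\ge cq,$$
and so $|T_jm|^2\ge cq$. Because $j\asymp q$, Lemma 2.1b proves part a.

*Part b.* Take $j=\lfloor\gamma q^{1/3}\rfloor$ for a small constant $\gamma$. The bound $|T_jm|^2\ge cq$ for the local rules persists at this smaller $j$. By Lemma 2.1, it remains to show that $|T_jm|^2\asymp q^{1/3}$ for $A_1$.

Let $(Dg)_i=g_{i+1}-g_i$. The matrix $D$ generates the same basis as $A_1$, and the $j$-th eigenvalue of $D'D$ has order $(j/q)^2$. The bound on the gaps gives $|Dm|\le Cq^{-1/2}$. Hence $|T_jm|^2\le Cq/j^2$, which is the required upper bound.

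For the lower bound, define $h\in R^q$ by $h_1=0$ and $(Dh)_i=s_i$. Put $\chi=D'Dh$. Then $|h|\le nq^{1/2}$ and $|\chi|\le\pi q^{1/2}/n$. Since $\mu(t)=t$ throughout the region of oscillating gaps,
$$\chi'm=q^{-1}\sum_i(1+s_i/4)s_i=N/(8q)\ge1/40$$
for large $q$. On the other hand,
$$|\chi'\Pi_jm|=|h'D'D\Pi_jm|\le C(j/q)\,|h|\,|Dm|\le C\gamma.$$
For small $\gamma$ it follows that $\chi'T_jm\ge1/80$. Therefore $|T_jm|^2\ge cn^2/q\ge cq^{1/3}$. ∎

These results are consistent with Theorem 3.1 of Beran (2005), which compares ASP with $R^*$ and makes no claim that $R^*$ is small. They do not cover annihilator orders that grow with $q$, or thresholding rules such as those in Beran (2004).
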